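\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EK}{\mathsf{EK}}
\newcommand{\ME}{\hat{E}}
\newcommand{\MK}{\hat{K}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\col}{\mathit{col}}
\newcommand{\en}{\mathit{end}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{Uncertainty About Margins\\[2pt]
{\large Some Logics of Inexact Measurement That Cannot Be Axiomatized}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
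The evidence models of Bjorndahl and \"Ozg\"un represent agents who are unsure what their evidence entails. The guiding example is a clock observed with an unknown margin of error. Although the class of all evidence models has a simple axiomatization, we show that the logic of this example is $\Pi^1_1$-complete, and so has no recursive axiomatization. More generally, suppose that the true value of a real quantity is a $C^2$ mean of the endpoints of its error interval, with positive partial derivatives, and that every error interval is possible. Then the logic of the evidence modality alone is $\Pi^1_1$-hard. For symmetric errors on the real line, the logic of evidence and knowledge, which is decidable when the margin is known, is $\Pi^1_1$-hard as soon as the margin ranges over a nondegenerate interval. For margins ranging over $(0,1)$, it is $\Pi^1_1$-hard over every class of geodesic spaces one of which contains a ray, and $\Pi^1_1$-complete over each Euclidean space.
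\end{abstract}

\section{Introduction}

A glance at an unmarked clock tells you roughly where its hand is pointing. It does not tell you how roughly. Most logical models of inexact measurement represent the first kind of ignorance and suppress the second. In Williamson's fixed margin models \cite{Wil94} the margin of error is a known constant, and on the real line the resulting logic is decidable \cite{HR05,LWW07}. In topological models the margin is quantified away, and the theorem of McKinsey and Tarski \cite{MT44} shows that $\mathsf{S4}$, the logic of all topological spaces, is also the logic of the line. The \emph{evidence models} of Bjorndahl and \"Ozg\"un \cite{BO19} generalize topological spaces so as to retain the second kind of ignorance (see also \cite{Bjo25}; frames with a variable radius occur as well in the study of vagueness \cite{Mah08,Dor15}). Bjorndahl and \"Ozg\"un axiomatize these models by a simple system $\EK$, and they motivate them with two models of the clock. In the first the precision of the observation is fixed. In the second it is a further unknown.

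In this paper we ask whether there is a McKinsey--Tarski theorem for evidence: an axiomatization, by $\EK$ or by any other effective system, of the measurement models that the framework was built to describe. The first clock turns out to have a decidable logic. The logic of the second is $\Pi^1_1$-complete, already for formulas of modal depth four in the single modality ``the evidence entails'' (Corollary \ref{cor:complete}). It is thus not recursively enumerable, and indeed is harder than first-order arithmetic. Three theorems show how little this depends on the details of the example.
\begin{itemize}
\item \emph{The instrument may be skewed in any smooth way.} Hardness holds whenever the true value is a $C^2$ mean, with positive partial derivatives, of the endpoints of an otherwise arbitrary error interval. It holds both when margin and value vary independently and when the margin is an arbitrary function of the value (Theorem \ref{thm:line}).
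\item \emph{The uncertainty may be arbitrarily slight.} For symmetric errors on $\R$ with the margin confined to an interval $J$, the logic of evidence and knowledge is $\Pi^1_1$-hard unless $J$ is a single point (Theorem \ref{thm:narrow}).
\item \emph{The quantity may have any dimension.} For margins in $(0,1)$, the logic of evidence and knowledge is $\Pi^1_1$-hard over every class of geodesic spaces one of which contains a ray (Theorem \ref{thm:geo}).
\end{itemize}

The closest earlier work is that of Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ05,SWZ10} on the binary operator ``closer to $\phi$ than to $\psi$''. By encoding Diophantine equations as exact equalities between distances, they show that its logic over the real line is not recursively enumerable. On the line we have only a normal unary modality, and the instrument need not respect addition, so we compute with strict inequalities and accumulating errors instead. As a by-product, their lower bound improves to $\Pi^1_1$-hardness (Corollary \ref{cor:csl}). Logics of Euclidean spaces with \emph{known} radii are studied in \cite{WZ05,AGHSW25}; in particular, \cite{WZ05} proves undecidability for the plane in a language with numerical radii and topological closure. We borrow several ideas. Cyclically coloured equidistant sets come from \cite{STWZ05}. Storing counters by repeated halving, and doing without exact equality tests, come from the theory of hybrid automata \cite{HKPV98,HR00}. Our error estimate is the bounded distortion argument familiar from Denjoy's theorem.

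Section \ref{sec:prelim} fixes the language and the problem from which we reduce. Section \ref{sec:line} introduces measurement on the line, records some decidable cases (Observations \ref{obs:known} and \ref{obs:free}), and proves the first two theorems. Section \ref{sec:geo} treats geodesic spaces and supplies the matching upper bound. Section \ref{sec:further} lists some remaining questions.

\section{Syntactic and Computational Preliminaries}\label{sec:prelim}

The language $\cL_{E,K}$ is given by
\[
\phi ::= p \mid \lnot\phi \mid \phi\land\phi \mid E\phi \mid K\phi,
\]
where $p$ ranges over a countable set of letters, and $\cL_E$ is its $K$-free fragment. Here $E$ expresses entailment by the evidence and $K$ expresses knowledge. Their duals are $\ME$ and $\MK$.

No formula changes the agent's state of evidence. We therefore fix one such state and keep only the worlds that cohere with it. What remains of an evidence space in the sense of \cite{BO19}, subject to their condition (E1), is a \defin{frame} $(X,I)$: a nonempty set of worlds and a map $I:X\to 2^X$ with $x\in I(x)$. The set $I(x)$ is what the evidence actually entails at $x$. Given a valuation,
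\[
x\models E\phi \;\text{ iff }\; I(x)\subseteq\val{\phi},
\qquad\qquad
x\models K\phi \;\text{ iff }\; X=\val{\phi}.
\]
We say that $x$ \defin{sees} $y$ if $y\in I(x)$, and that $x$ sees $\phi$ if $x\models\ME\phi$. The \defin{logic} of a frame, or of a class of frames, consists of the formulas true at every world under every valuation. The logic of all frames is $\EK=\mathsf{S5}_K+\mathsf{KT}_E+(K\phi\to E\phi)$ \cite{BO19}.

Call a binary relation $\prec$ on $\mathbb{N}$ \emph{ill-founded} if there is a sequence with $n_{k+1}\prec n_k$ for all $k$. Ill-foundedness of primitive recursive relations is $\Sigma^1_1$-complete \cite[Chapter 16]{Rog67}. To prove a logic $\Pi^1_1$-hard, we reduce this problem to satisfiability. We first put it in a form that tolerates errors.

A \defin{program} has finitely many real registers $z_1,\dots,z_r$ and a finite directed graph of \emph{instructions}. For each register $z_i$, an instruction either makes one assignment $z_i:=z_j-\beta$, with $\beta\in\{0,1\}$, or leaves $z_i$ \emph{free}. It also carries a set of \emph{tests} $(i,j)$. For $\kappa\in\{0,1\}$, a \defin{$\kappa$-run} is an infinite path $\iota_0,\iota_1,\dots$ in the graph, together with vectors $z^0,z^1,\dots\in\R^r$, such that
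\[
z^{n+1}_i=z^n_j-\beta \;\text{ for each assignment of $\iota_n$},
\qquad
z^{n+1}_i<z^{n+1}_j+\kappa \;\text{ for each test of $\iota_n$}.
\]
A run may begin at any instruction and with any values. This will allow us to discard an initial segment on which a simulation is unreliable.

\begin{lemma}\label{lem:program}
From a primitive recursive relation $\prec$ one can compute a program with the following properties. If $\prec$ is ill-founded, the program has a $0$-run with nonpositive integer values. If the program has a $1$-run, then $\prec$ is ill-founded.
\end{lemma}

\begin{proof}
Take a counter machine that repeats the following cycle. It resets every counter except $\mathit{old}$. It increments $\mathit{new}$ a nondeterministic number of times. Using increments, decrements and zero tests, it decides whether $\mathit{new}\prec\mathit{old}$, preserving $\mathit{new}$, and blocks if the answer is no. Finally it copies $\mathit{new}$ to $\mathit{old}$.

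Represent a counter with value $n$ by two registers with $z-z'=1-2n$. A reset is $z':=z-1$. An increment lowers $z$ twice. A zero test is the test $z'<z$. A decrement tests $z<z'$ and then lowers $z'$ twice. Copying is done by assignments, and registers not mentioned keep their values. Since $z-z'$ is an odd integer, the tests have the same meaning for $\kappa=0$ and $\kappa=1$. Add two further registers, a clock and a deadline. Every instruction lowers the clock by $1$ and tests that the deadline is below the clock. The first instruction of the cycle leaves the deadline free, and all others preserve it.

A descending sequence gives a $0$-run with nonpositive integer values, since in each cycle we can set the deadline low enough. Conversely, a $1$-run must begin the cycle infinitely often, or the clock would fall arbitrarily far below the deadline. After its first complete cycle, every pair of counter registers represents a natural number. From then on it is a correct computation, and the successive values of $\mathit{old}$ descend.
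\end{proof}

\section{Evidence Models for Measurement on the Line}\label{sec:line}

Let $C\subseteq\R$ be a nonempty open interval, the range of some quantity. An \defin{instrument} on $C$ is a twice continuously differentiable function $m:C\times C\to C$ such that $m(c,c)=c$ and both partial derivatives $\partial_1m,\partial_2m$ are everywhere positive. Intuitively, $m$ describes how errors are placed around the truth: if the evidence confines the quantity to $(a,b)$, then its true value is $m(a,b)$. Since $a<m(a,b)<b$, the margin of error principle of \cite{BO19} is respected.

In an \defin{$m$-frame}, each world $x$ has an \emph{interval} $(a_x,b_x)$, with $a_x<b_x$ in $C$, and a \emph{position} $c_x=m(a_x,b_x)$, and
\[
I(x)=\{y\in X : c_y\in(a_x,b_x)\}.
\]
The \defin{decoupled} $m$-frame has one world for each interval, so that value and margin vary independently. An $m$-frame is \defin{coupled} if it has exactly one world at each position, so that the margin is a function of the value. Reflecting the line turns an $m$-frame into an isomorphic frame for the mirror instrument $(a,b)\mapsto -m(-b,-a)$.

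\begin{example}\label{exa:sym}
For a metric space $C$ and a nonempty set $J\subseteq(0,\infty)$ of possible margins, let $C\times J$ be the frame with
\[
I(c,\mu)=\{c'\in C: d(c,c')<\mu\}\times J.
\]
Then $\R\times J$ is an $m$-frame for the arithmetic mean $m(a,b)=(a+b)/2$. \qed
\end{example}

\begin{example}\label{exa:clock}
The coherent worlds of the second clock model of \cite[Example 2]{BO19} form the frame with $X=(0,30)\times(0,1)$ and
\[
I(c,\mu)=\big((1-\mu)c,\ (1-\mu)c+30\mu\big)\times(0,1).
\]
Call it the \defin{uncertain clock}. Solving for $c$ and $\mu$ shows that it is the decoupled frame of the instrument
\[
m(a,b)=\frac{30a}{30-b+a}
\]
on $(0,30)$. The first clock model of \cite{BO19} is obtained by fixing $\mu=\frac12$. \qed
\end{example}

There is no difficulty when the margin is known, or when nothing at all is known about the placement of errors.

\begin{observation}\label{obs:known}
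The $\cL_{E,K}$-logic of $\R\times\{\mu\}$ is decidable. After rescaling, it is a fragment of the since--until logic of the real line with operators for ``within one unit'', which is decidable for arbitrary valuations \cite{LWW07}.

The logic of the clock with a fixed rational $\mu$ is also decidable. All error intervals have length $30\mu$, so the truth set of any formula $E\psi$ is a union of at most $1/\mu$ intervals. To test a formula, guess these sets for its $E$-subformulas, and guess truth values for its $K$-subformulas. The endpoints of the guessed sets, and of the error intervals at those endpoints, cut $(0,30)$ into boundedly many points and open pieces. Throughout each piece, the same assignments to the letters are compatible with the modal subformulas guessed true. We may let all of them occur densely, since this only adds witnesses for those guessed false. What remains to be checked is a sentence of linear real arithmetic. \qed
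\end{observation}

\begin{observation}\label{obs:free}
Consider the frames with $X=\R$ in which $I(c)$ is an arbitrary bounded open interval containing $c$. Satisfiability asks for truth sets of the subformulas such that every point lies in an interval meeting exactly the right ones. This is an existential monadic statement about $(\R,<)$, and such statements are decidable \cite{BG85}. \qed
\end{observation}

It is easy to see that $\EK$ is incomplete for $m$-frames. An interval has only two sides, so they all validate
\[
\lnot\ME(p_1\lor p_2\lor p_3)\ \to\ \lnot\bigwedge_{i}\ME\Big(\ME p_i\land\bigwedge_{j\ne i}\lnot\ME p_j\Big),
\]
which fails on a reflexive tree. Our main result is that no effective list of further axioms closes the gap.

\begin{theorem}\label{thm:line}
Let $m$ be any instrument. The $\cL_E$-logic of the decoupled $m$-frame is $\Pi^1_1$-hard, and so is the $\cL_E$-logic of the class of coupled $m$-frames. Both statements hold already for formulas of modal depth four.
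\end{theorem}

\begin{theorem}\label{thm:narrow}
Let $J\subseteq(0,\infty)$ be a nonempty interval. The $\cL_{E,K}$-logic of $\R\times J$ is decidable if $J$ is a single point, and is $\Pi^1_1$-hard otherwise.
\end{theorem}

\subsection{From Programs to Inequalities}

Fix a program and an integer $N\ge1$. To each infinite path $\iota=\iota_0,\iota_1,\dots$ of the program we attach a system $S(\iota)$ of strict inequalities. Its variables range over $C$, and each has an integer \emph{address}. The inequalities have two forms:
\begin{itemize}
\item $u<v$, where $u$ and $v$ have the same address;
\item $m(u,v)<m(u',v')$, where $u,u'$ have address $k-1$ and $v,v'$ have address $k+1$.
\end{itemize}
A \emph{gap} is a pair of variables $u<u'$ with the same address. If the gap $(v,v')$ lies two addresses after the gap $(u,u')$, call it \defin{heavier} than $(u,u')$ if $m(u,v')>m(u',v)$, and \defin{lighter} if $m(u,v')<m(u',v)$.

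Registers will be stored as logarithms of lengths of gaps. Strict inequalities cannot copy a length exactly, so we keep a lower and an upper estimate of each. For every $n\ge0$ take variables $o^n,\ul v^n_i,\ol v^n_i$ ($i\le r$) at address $2n+4$, and impose the following.
\begin{enumerate}
\item[(S1)] $o^n<\ul v^n_i<\ol v^n_i$.
\item[(S2)] $\ol v^{n+1}_i<\ul v^{n+1}_j$ for each test $(i,j)$ of $\iota_n$.
\item[(S3)] For each assignment $z_i:=z_j-\beta$ of $\iota_n$, fresh variables cut $(o^n,\ol v^n_j)$ into $2^\beta N$ consecutive gaps, and $(o^{n+1},\ol v^{n+1}_i)$ is heavier than each of them. Further fresh variables cut $(o^n,\ul v^n_j)$ into $2^\beta N$ consecutive gaps, and $(o^{n+1},\ul v^{n+1}_i)$ is lighter than each of them.
\end{enumerate}

Weight is nearly proportional to length. Suppose that all variables take values in a compact interval $C_0\subseteq C$, and that those at addresses $2n+4$ and $2n+6$ lie in an interval of length $d_n$. Put $\tau_n=\partial_1m(o^n,o^{n+1})/\partial_2m(o^n,o^{n+1})$. The logarithms of the partial derivatives are Lipschitz on $C_0\times C_0$. So, by the mean value theorem, gaps $(u,u')$ and $(v,v')$ at these two addresses satisfy
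\begin{equation}\label{eq:dist}
\frac{m(u,v')-m(u,v)}{m(u',v)-m(u,v)}
=2^{\xi}\,\frac{v'-v}{\tau_n(u'-u)}
\qquad\text{with }|\xi|\le\eps_n:=\Lambda d_n,
\end{equation}
where $\Lambda$ depends only on $m$ and $C_0$. The later gap is heavier or lighter according as this ratio is above or below $1$. For the arithmetic mean, \eqref{eq:dist} holds on all of $\R$ with $\tau_n=1$ and $\Lambda=0$.

Given $G_0>0$, define units $G_{n+1}=\tau_nG_n/N$, and define $\ol z^n_i$ and $\ul z^n_i$ by
\begin{equation}\label{eq:log}
\ol v^n_i-o^n=G_n2^{\ol z^n_i},\qquad \ul v^n_i-o^n=G_n2^{\ul z^n_i}.
\end{equation}

\begin{lemma}\label{lem:system}
Let $c_0<c_1<\cdots$ be points of $C$, and suppose that $S(\iota)$ has a solution in which each variable with address $k$ lies in $(c_k,c_{k+2})$. If the $c_k$ lie in a compact subinterval of $C$, or if $m$ is the arithmetic mean, then the program has a $1$-run.
\end{lemma}

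\begin{proof}
We may take $d_n=c_{2n+8}-c_{2n+4}$, so in either case $\sum_n\eps_n<\infty$. Apply \eqref{eq:dist} to each piece in (S3) and sum over the pieces. For each assignment $z_i:=z_j-\beta$ of $\iota_n$ this gives
\[
\ol z^{n+1}_i>\ol z^n_j-\beta-\eps_n,
\qquad
\ul z^{n+1}_i<\ul z^n_j-\beta+\eps_n.
\]
Choose $n_0$ with $\sum_{n\ge n_0}\eps_n<\frac12$. Start from $z^{n_0}=\ol z^{n_0}$, carry out all subsequent assignments exactly, and give a free register the value $\ol z^{n+1}_i$. With $e_n=\sum_{n_0\le l<n}\eps_l$, induction and (S1) yield
\[
\ul z^n_i-e_n\le z^n_i\le\ol z^n_i+e_n.
\]
For a test $(i,j)$ of $\iota_n$, (S2) now gives $z^{n+1}_i<z^{n+1}_j+2e_{n+1}<z^{n+1}_j+1$.
\end{proof}

\subsection{From Inequalities to Formulas}

A formula cannot name a point, and each world has just one interval with which to make a comparison. We therefore divide the work among many letters. We attach to $S(\iota)$ a family of \defin{tags}, each with an address. Some tags have a \defin{duty} to see, or not to see, certain tags at the two neighbouring addresses.
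\begin{enumerate}
\item[(T1)] For each variable $u$ at address $k$, take tags $u^-,u^+$ at $k$, a tag $L_u$ at $k-1$, and a tag $R_u$ at $k+1$. The tag $u^-$ must see $L_u$ and not $R_u$. The tag $u^+$ must see $R_u$ and not $L_u$.
\item[(T2)] To \emph{order} a tag $P$ before a tag $Q$, both at address $k$, add a fresh tag $F$ at $k-2$, and a fresh tag at $k-1$ that must see $F$ and $P$ but not $Q$.
\item[(T3)] For each inequality $u<v$, order $u^+$ before $v^-$.
\item[(T4)] For each inequality $m(u,v)<m(u',v')$, add fresh tags $A,B$ at the intermediate address, and order $A$ before $B$. The tag $A$ must see $v^+$ and not $u^+$. The tag $B$ must see $u'^-$ and not $v'^-$.
\end{enumerate}
All addresses are at least $2$, and the number of tags at an address is bounded in terms of the program and $N$. The \emph{colour} of an address is its residue modulo $6$. Number the tags at each address in some fixed way, and represent each tag by a letter that records its colour and number. Only finitely many letters are needed, and in formulas we identify a tag with its letter.

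The tags at addresses $k-1$ and $k$, and their duties, are determined by the colour of $k$ and a bounded window of the path $\iota$ around step $k/2$, padded with blanks before step $0$. Call these data the \emph{state} at $k$. Joining states with consecutive colours and matching windows, we obtain a computable finite graph. Its infinite paths from \emph{initial} states (those for $k=0$) correspond to the infinite paths of the program.

Take a letter $\sigma$ for each state, and two more letters $\en_1,\en_2$. Let $\col_k$ be the disjunction of the states whose colour is that of $k$, and let $\mathit{init}$ be the disjunction of the initial states. If the tag $P$ at address $k$ has a duty, let $\mathit{duty}(P)$ be the conjunction of $\lnot\ME(\col_{k-1}\lor\col_{k+2})$ with the required formulas $\ME Q$ and $\lnot\ME Q$. For the state $\sigma$ at $k$, let $\theta_\sigma$ be the conjunction of:
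\begin{enumerate}
\item[(F1)] $\bigvee\{\ME\sigma' : \sigma'\text{ is a successor of }\sigma\}$;
\item[(F2)] $\lnot\ME(\col_{k-1}\lor\col_{k+2}\lor\en_1\lor\en_2)$;
\item[(F3)] $\ME P$ for each tag $P$ at address $k$, and $\lnot\ME p$ for each tag letter $p$ whose colour is not that of $k-1$ or $k$;
\item[(F4)] $E(P\to\mathit{duty}(P))$ for each tag $P$ with a duty at address $k-1$ or $k$.
\end{enumerate}
Finally, put $\theta=\bigwedge_\sigma(\sigma\to\theta_\sigma)$ and
\begin{align*}
\phi_K&=\mathit{init}\land K\theta,\\
\phi_E&=\mathit{init}\land EE\theta\land\ME(\ME\en_1\land\lnot\ME\en_2)\land\ME(\ME\en_2\land\lnot\ME\en_1).
\end{align*}
These formulas depend only on the program and $N$. The second belongs to $\cL_E$ and has modal depth four.

\begin{lemma}\label{lem:sound}
If $\phi_E$ is satisfiable on an $m$-frame for some instrument $m$, or $\phi_K$ is satisfiable on an $m$-frame for the arithmetic mean, then the program has a $1$-run.
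\end{lemma}

\begin{proof}
Suppose that $x_0\models\phi_E$. Let $y_1,y_2$ witness the last two conjuncts, and let $w_i$ be the position of an $\en_i$-world seen by $y_i$. By (F2), neither $w_i$ lies in the interval of $x_0$. If both lay on the same side of that interval, whichever $y_i$ sees the farther one would see the nearer one too. So they lie on opposite sides. Every world positioned between $w_1$ and $w_2$ is then seen by $x_0$, $y_1$ or $y_2$, and hence satisfies $\theta$. If such a world satisfies a state letter, then by (F2) it sees only worlds between $w_1$ and $w_2$.

By (F1) we can therefore choose worlds $x_0,x_1,\dots$, each seeing the next and satisfying $\theta$, that follow an infinite path of states from an initial one. Their positions $c_0,c_1,\dots$ lie between $w_1$ and $w_2$. If instead $x_0\models\phi_K$, we obtain such worlds directly, without the bound. Let $\iota$ be the corresponding path of the program.

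\emph{The positions are monotone.} Since $x_1$ does not see $x_0$, we have $c_0\ne c_1$. Reflecting the line if necessary, assume $c_0<c_1$. Suppose $c_k<c_{k+1}$. As $x_{k+1}$ sees $x_{k+2}$ but not $x_k$, we have $c_{k+2}>c_k$. As the interval of $x_k$ contains $[c_k,c_{k+1}]$ but not $c_{k+2}$, we have $c_{k+2}>c_{k+1}$. So the sequence increases. For $k\ge1$, the interval of $x_k$ lies within $(c_{k-1},c_{k+2})$.

\emph{The tags are localized.} For a tag $P$ at address $k$, let $T(P)$ be the set of positions of $P$-worlds in $(c_k,c_{k+2})$. Applying (F3) at $x_{k-2}$, $x_{k-1}$ and $x_{k+2}$ shows that there are no other $P$-worlds in $[c_{k-2},c_{k+3}]$. Applying it at $x_k$ then shows that $T(P)\neq\emptyset$. Every $P$-world positioned in $T(P)$ is seen by $x_k$ or $x_{k+1}$. So if $P$ has a duty, such a world satisfies $\mathit{duty}(P)$, and its interval lies within $(c_{k-1},c_{k+2})$. Consequently it sees a tag $Q$ at address $k\pm1$ just in case its interval meets $T(Q)$. Note also that if $Q'$ is two addresses after $Q$, then all of $T(Q)$ lies below all of $T(Q')$.

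\emph{The tags define a solution.} For a variable $u$ at address $k$, put $l=\sup T(L_u)$ and $l'=\inf T(R_u)$, and give $u$ the value $m(l,l')$. An interval $(a,b)$ that meets $T(L_u)$ and misses $T(R_u)$ has $a<l$ and $b\le l'$, so $m(a,b)<u$. Symmetrically, one that meets $T(R_u)$ and misses $T(L_u)$ has $m(a,b)>u$. Hence all of $T(u^-)$ lies below $u$ and all of $T(u^+)$ lies above it. In particular $u\in(c_k,c_{k+2})$.

If $P$ is ordered before $Q$, some interval meets $T(F)$ and $T(P)$ and misses $T(Q)$. Since $T(F)$ is below $T(Q)$, some point of $T(P)$ lies below all of $T(Q)$. In (T3) this gives $u<v$. In (T4), an interval $(a,b)$ that meets $T(v^+)$ and misses $T(u^+)$ has $a>u$ and $b>v$, so all of $T(A)$ lies above $m(u,v)$. Likewise all of $T(B)$ lies below $m(u',v')$. As $A$ is ordered before $B$, we get $m(u,v)<m(u',v')$.

We have solved $S(\iota)$, and Lemma \ref{lem:system} applies.
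\end{proof}

\subsection{Hardness for $\cL_E$ and $\cL_{E,K}$}

It remains to turn a run into a model. For $\phi_E$, the whole infinite computation has to fit into a bounded interval.

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item[(a)] For every instrument $m$ there is an $N$ such that, for every program having a $0$-run with nonpositive integer values, $\phi_E$ is satisfiable on the decoupled $m$-frame and on some coupled $m$-frame.
\item[(b)] For every such program, if $N=1$ and $J$ has nonempty interior, then $\phi_K$ is satisfiable on $\R\times J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the run be $(\iota_n,z^n)_{n\ge0}$, and let $\delta>0$ be small.

\emph{A scaffold.} We choose points $t_{-1}<s_{-1}<t_0<s_0<t_1<\cdots$ and lengths $\ell_k$ such that $s_k$ is at distance at least $\ell_k/2$ from $t_k$ and $t_{k+1}$, and
\begin{equation}\label{eq:scaffold}
m(t_{k-1},t_{k+1})<t_k,
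\qquad
m(s_{k-1},s_{k+1})=s_k+O(\delta)\ell_k.
\end{equation}
Here and below, implied constants are independent of $k$ and $\delta$.

For (b), take $\mu_0$ in the interior of $J$, let $t_{k+1}-t_k=\ell_k=\mu_0(1+\delta2^{-k})$, and let $s_k$ be the midpoint of $t_k$ and $t_{k+1}$.

For (a), fix $c_*\in C$ and put $\rho=\partial_1m(c_*,c_*)/\partial_2m(c_*,c_*)$. Passing to the mirror instrument if necessary, assume $\rho\le1$. Take $N\ge8/\rho^2$. Put $\lambda=\rho-\delta\ge\rho/2$ and, for small $h>0$,
\[
s_k=c_*-h\lambda^k,\qquad t_k=c_*-h\lambda^{k-1/2},\qquad \ell_k=h\lambda^k(1-\lambda).
\]
The partial derivatives of $m$ sum to $1$ on the diagonal, so the linearization of $m$ at $(c_*,c_*)$ is $(\rho a+b)/(1+\rho)$. Therefore
\[
m(s_{k-1},s_{k+1})=s_k-\frac{\delta\,\ell_k}{\lambda(1+\rho)}+O(h^2\lambda^{2k}),
\]
and the same holds for the $t_k$, with $\ell_k/\sqrt\lambda$ in place of $\ell_k$. If $h$ is small enough in terms of $\delta$, this gives \eqref{eq:scaffold}.

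Call a point \emph{close} to $s_k$ if it is within $O(\delta)\ell_k$ of it. In the region concerned, the partial derivatives of $m$ and the ratios $\ell_{k+1}/\ell_k$ lie between positive constants. So \eqref{eq:scaffold} has two consequences. If $a$ and $b$ are close to $s_{k-1}$ and $s_{k+1}$, then $m(a,b)$ is close to $s_k$. If $u$ is close to $s_k$, then $u=m(s_{k-1},b)$ for some $b$ close to $s_{k+1}$. Each point below is obtained by boundedly many applications of these facts. Thus, for small $\delta$, every point that we place close to $s_k$ lies in $(t_k,t_{k+1})$.

\emph{A solution of $S(\iota)$.} Put $o^n=s_{2n+4}$ and $d_n=t_{2n+7}-t_{2n+4}$. In case (b) all $\eps_n$ vanish. In case (a), let $C_0$ be a fixed compact neighbourhood of $c_*$; for small $h$ we have $\sum_n\eps_n<\frac14$ and $\tau_n\le2$. Choose numbers $e_n\in(0,\frac12)$ with $e_{n+1}>e_n+\eps_n$. Define $\ol v^n_i$ and $\ul v^n_i$ through \eqref{eq:log} by
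\[
\ol z^n_i=z^n_i+e_n,\qquad \ul z^n_i=z^n_i-e_n,
\]
and make the subdivisions in (S3) equal. We have $G_n\le G_0\lambda^{2n}$ in case (a) and $G_n=G_0$ in case (b). Since $z^n_i\le0$, a small $G_0$ makes every variable with address $k$ close to $s_k$. Now (S1) is clear. (S2) holds because tested registers differ by at least $1$. In (S3), the ratio \eqref{eq:dist} is $2^{\xi+e_{n+1}-e_n}>1$ for the upper estimates and $2^{\xi-e_{n+1}+e_n}<1$ for the lower ones, as required.

\emph{The worlds.} We choose one world for each tag. A tag without a duty needs only a position; give it any interval with that position, of radius $\mu_0$ in case (b).

For (T4), give $A$ the interval $(u+\eta,v+\eta)$ and $B$ the interval $(u'-\eta,v'-\eta)$. If $\eta>0$ is small enough, the position of $A$ is below that of $B$.

For (T1), write $u=m(s_{k-1},b)$ with $b$ close to $s_{k+1}$. Place $L_u$ at $s_{k-1}$ and $R_u$ at $b$, and give $u^\pm$ the interval $(s_{k-1}\pm\eta',\,b\pm\eta')$. The positions of $u^\pm$ tend to $u$ as $\eta'\to0$, and $u$ occurs in only finitely many inequalities. So we can choose $\eta'>0$, separately for each variable, such that all duties in (T4) are met and $u^+$ lies below $v^-$ in each instance of (T3).

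For (T2), place $F$ at $s_{k-2}$. Give the other new tag an interval that begins just below $s_{k-2}$ and ends strictly between the positions of $P$ and $Q$.

Every tag at address $k$ is now close to $s_k$. If it has a duty, its endpoints are close to $s_{k-1}$ and $s_{k+1}$. By \eqref{eq:scaffold} and continuity, for each $k\geq0$ there is a world $x_k$ at position $t_k$ whose interval begins in $(t_{k-1},t_k)$ and ends just above $t_{k+1}$, below all tags at address $k+1$. Make the letter of the state at $k$ true at $x_k$, make each tag's letter true at its world, and make these letters false elsewhere. In case (b), all the radii used are $\mu_0(1+O(\delta))$, and so belong to $J$. With $\en_1$ and $\en_2$ false everywhere, $\theta$ holds at every world and $x_0\models\phi_K$.

In case (a), for small $h$ there is a $c^*\in C$ with $m(c^*,c_*)=t_0$. By monotonicity of $m$, it lies below the interval of $x_0$. Make $\en_1$ true at one world at $c^*$, and $\en_2$ at one world at $c_*$. No $x_k$ sees either, so again $\theta$ holds everywhere. For small $\eta$, the worlds with intervals $(c^*-\eta,c_*-\eta)$ and $(c^*+\eta,c_*+\eta)$ are seen by $x_0$ and witness the last two conjuncts of $\phi_E$. So $\phi_E$ is satisfied on the decoupled frame.

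Finally, there are finitely many tags at each address, and all the requirements on them hold with strict inequalities. We can thus perturb their intervals, one at a time, until all the chosen worlds have distinct positions. Adding an arbitrary world at each remaining position, with all letters false, gives a model on a coupled frame.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:line} and \ref{thm:narrow}]
Fix $N$ as in Lemma \ref{lem:real}. By Lemmas \ref{lem:program}, \ref{lem:sound} and \ref{lem:real}, a primitive recursive relation is ill-founded if and only if the formula $\phi_E$ (respectively $\phi_K$) computed from it is satisfiable on the frames in question. The decidable case of Theorem \ref{thm:narrow} is Observation \ref{obs:known}.
\end{proof}

In the comparative distance logic of \cite{SWZ10}, letters denote arbitrary sets of points, and $\psi\leftleftarrows\chi$ holds at $c$ when $d(c,\val\psi)<d(c,\val\chi)$, where $d(c,\emptyset)=\infty$.

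\begin{corollary}\label{cor:csl}
The logic of $\leftleftarrows$ over $\R$ is $\Pi^1_1$-hard.
\end{corollary}

\begin{proof}
We reduce from satisfiability on the coupled frames of the arithmetic mean. Write a given $\cL_E$-formula in terms of $\ME$, and replace each subformula $\ME\psi$ by a fresh letter $p_\psi$. Let $\psi'$ be the translation of $\psi$, and include $p_\top=\top$ and $p_\bot=\bot$ among these letters. A positive radius at $c$ that gives all the $p_\psi$ their intended meanings exists just in case $c$ satisfies all the formulas $p_\psi\land\lnot p_\chi\to(\psi'\leftleftarrows\chi')$. We can assert these at every point, because $\alpha\leftleftarrows\bot$ says that $\alpha$ holds somewhere.
\end{proof}

\section{Evidence Models for Measurement in Geodesic Spaces}\label{sec:geo}

The argument so far leans heavily on the order of the line. We now turn to quantities, such as location, that have no natural order. A metric space is \defin{geodesic} if any two of its points are joined by an isometric copy of a closed interval. A \defin{ray} is an isometric copy of $[0,\infty)$. Nonzero real normed spaces and connected, complete, noncompact Riemannian manifolds are geodesic and contain rays. We use the frames of Example \ref{exa:sym}, for an agent who knows only an upper bound on the margin.

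\begin{theorem}\label{thm:geo}
Let $\mathcal C$ be a class of geodesic spaces, at least one of which contains a ray. Then the $\cL_{E,K}$-logic of the frames $C\times(0,1)$, for $C\in\mathcal C$, is $\Pi^1_1$-hard.
\end{theorem}

\subsection{Hardness for $\cL_{E,K}$}

Rescale the metric so that the margins range over $(0,2)$. The position of $(c,\mu)$ is $c$. Let $\|\alpha\|$ be the closure of the set of positions of $\alpha$-worlds. Then $(c,\mu)\models\ME\alpha$ if and only if $d(c,\|\alpha\|)<\mu$. We name closed sets $P=\|p\|$, $Q=\|q\|,\dots$ by letters, and note the following.
\begin{itemize}
\item $K(\ME\alpha\to\ME\alpha')$ says that $\|\alpha\|\subseteq\|\alpha'\|$. So we can express inclusions between finite unions of named sets, among them $C=\|\top\|$.
\item $\|\ME p\|$ is the closure of $\{c:d(c,P)<2\}$, and $\|\ME p\land\lnot\ME q\|$ is the closure of $\{c:d(c,P)<\min(2,d(c,Q))\}$.
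\item $K\lnot(\ME p\land\ME q)$ says that $d(P,Q)\ge4$, since geodesics have midpoints.
\end{itemize}

Write $\langle P,S,Q\rangle$ for the assertion that $S$ is included in both $\|\ME p\land\lnot\ME q\|$ and $\|\ME q\land\lnot\ME p\|$. It implies
\begin{equation}\label{eq:tie}
d(s,P)=d(s,Q)\le2\qquad\text{for all }s\in S.
\end{equation}
Write $[S,P,T]$ for the following assertion, which uses fresh sets $L,R,M,M'$:
\[
L\cup R=C,\quad S\subseteq L,\quad T\subseteq R,\quad
\langle M,S,P\rangle,\quad\langle M,S,R\rangle,\quad
\langle P,T,M'\rangle,\quad\langle L,T,M'\rangle.
\]
A geodesic from $s\in S$ to $t\in T$ is connected, so it meets $L\cap R$. Hence $[S,P,T]$ implies
\begin{equation}\label{eq:between}
d(s,P)+d(t,P)=d(s,R)+d(t,L)\le d(s,t)\qquad\text{for all }s\in S,\ t\in T.
\end{equation}

A \defin{step} consists of closed sets $P_0,\dots,P_4$ and, for each register, closed sets $A,B,B^-,B^+$, subject to these conditions.
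\begin{enumerate}
\item[(G1)] $\langle P_{l-1},P_l,P_{l+1}\rangle$ for $l=1,2,3$; \ $[P_0,P_1,P_2]$; \ $d(P_0,P_4)\ge4$; \ $P_0\subseteq\|\ME p_2\|$.
\item[(G2)] $[P_0,A,P_1]$; \ $[P_0,B,P_1]$; \ $\langle B^-,P_0,B\rangle$; \ $\langle B,P_1,B^+\rangle$; \ $\langle B^-,A,P_2\rangle$; \ $\langle P_0,A,B^+\rangle$.
\end{enumerate}
The intended picture, on a line and for an input $b\in(0,1)$, has the sets at the points
\begin{equation}\label{eq:picture}
P_l=l,\qquad B=b,\qquad A=1-\tfrac b2,\qquad B^-=-b,\qquad B^+=2-b.
\end{equation}
In a general geodesic space the nearest points of these sets need not be aligned. The distances that matter are nevertheless forced.

\begin{lemma}\label{lem:step}
For a step in a geodesic space, $d(s,P_1)=1$ for every $s\in P_0$. If $s\in P_0$, $t\in P_1$, $d(s,t)\le1+\eps$ and $b=d(s,B)$, then
\[
|d(t,B)-(1-b)|\le2\eps
\qquad\text{and}\qquad
|d(t,A)-b/2|\le\eps.
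\]
\end{lemma}

\begin{proof}
Suppose $s\in P_0$ and $t\in P_1$ are at distance $\ell$. By \eqref{eq:tie}, we can continue from $t$ through $P_2$ and $P_3$ to $P_4$, in three moves whose lengths exceed $\ell$ by as little as we like. Since $d(P_0,P_4)\ge4$, we get $\ell\ge1$. By \eqref{eq:tie} again, $d(P_1,P_2)\ge1$. Now \eqref{eq:between} and the last clause of (G1) give
\[
2\ge d(s,P_2)\ge d(s,P_1)+1\ge2.
\]
So $d(s,P_1)=1$ and $d(s,P_2)=2$.

Put $a=d(s,A)$, $a'=d(t,A)$ and $b'=d(t,B)$. For every $x\in A$,
\[
2=d(s,P_2)\le d(s,x)+d(x,P_2)=d(s,x)+d(x,B^-)\le2d(s,x)+d(s,B^-).
\]
As $d(s,B^-)=b$, we get $2a+b\ge2$. The same argument at $t$, using $\langle P_0,A,B^+\rangle$, gives $2a'+b'\ge d(t,P_0)\ge1$. Together with \eqref{eq:between}, this shows that the four numbers
\[
\xi_1=2a+b-2,\quad \xi_2=2a'+b'-1,\quad \xi_3=1+\eps-a-a',\quad \xi_4=1+\eps-b-b'
\]
are nonnegative. But $\xi_1+\xi_2+2\xi_3+\xi_4=3\eps$. The claims follow, since $b'-(1-b)=\eps-\xi_4$ and $2a'-b=\xi_2+\xi_4-\eps$.
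\end{proof}

Two consecutive steps can thus either preserve a number or divide it by $4$.

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Fix a program. A \emph{label} is a triple $\sigma=(\iota,h,k)$, where $\iota$ is an instruction, $h\in\{1,2\}$ indicates its first or second half, and $k\in\mathbb Z/10$. The successor of $(\iota,1,k)$ is $(\iota,2,k+1)$. The successors of $(\iota,2,k)$ are the labels $(\iota',1,k+1)$ with $\iota'$ a successor of $\iota$. For each label take a step, with sets $P^\sigma_l,A^\sigma_i,B^\sigma_i,\dots$. Its \emph{output set} $O^\sigma_i$, with letter $o^\sigma_i$, is $A^\sigma_i$ if $\iota$ has an assignment $z_i:=z_j-1$, and is $B^\sigma_i$ otherwise. Take also a set $V_{\sigma\sigma'}$ for each successor $\sigma'$ of $\sigma$. Let $\phi$ assert (G1) and (G2) for all labels, together with the following.
\begin{enumerate}
\item[(G3)] $P^\sigma_1\subseteq\bigcup_{\sigma'}V_{\sigma\sigma'}$ and $V_{\sigma\sigma'}\subseteq P^{\sigma'}_0$.
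\item[(G4)] If $\sigma$ is a first half, then $\langle O^\sigma_i,V_{\sigma\sigma'},B^{\sigma'}_i\rangle$ for all $i$. If $\sigma$ is a second half, then $\langle O^\sigma_j,V_{\sigma\sigma'},B^{\sigma'}_i\rangle$ for each assignment $z_i:=z_j-\beta$ of the instruction of $\sigma'$.
\item[(G5)] If $\sigma$ is the second half of an instruction with test $(i,j)$, then $P^\sigma_1\subseteq\|\ME o^\sigma_i\land\lnot\ME o^\sigma_j\|$.
\item[(G6)] No world satisfying a letter $p^\sigma_1$ sees the letter of any $B^{\sigma'}_i$, and some world satisfies $p^\sigma_1$ for some second half $\sigma$.
\end{enumerate}

Suppose that $\phi$ is satisfied over a geodesic space. Call the positions of $p^\sigma_1$-worlds \emph{good for $\sigma$}. They are dense in $P^\sigma_1$, and by (G6) each has positive distance from every $B^{\sigma'}_i$. If $s$ is good for $\sigma$, then $s\in V_{\sigma\sigma'}\subseteq P^{\sigma'}_0$ for some successor $\sigma'$. By Lemma \ref{lem:step}, for any $\eps>0$ there is a point good for $\sigma'$ within $1+\eps$ of $s$. Starting from the point provided by (G6), we obtain in this way a sequence of points and a path $\iota_0,\iota_1,\dots$ of the program.

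Let $b^n_i>0$ be the distance from the current point to the set $B_i$ of the first half of $\iota_n$, as that instruction begins. Let $y^{n+1}_i$ be the distance to the output set of its second half, as it ends. If $n\ge1$ and $\iota_n$ has the assignment $z_i:=z_j-\beta$, then $b^n_i=y^n_j$ by (G4). By Lemma \ref{lem:step} and (G4),
\[
y^{n+1}_i=4^{-\beta}b^n_i+O(\eps),
\]
where $\beta=0$ for a free register. The numbers $b^n_i$ are known before we choose $\eps$ for the two moves of $\iota_n$. So we can ensure that $y^{n+1}_i>0$ and that $\log_4y^{n+1}_i$ is within $2^{-n-3}$ of $\log_4b^n_i-\beta$.

Start from $z^1_i=\log_4y^1_i$, carry out all later assignments exactly, and give a free register the value $\log_4y^{n+1}_i$. Then $|z^n_i-\log_4y^n_i|\le\frac14$ throughout. For a test $(i,j)$, (G5) gives $y^{n+1}_i\le y^{n+1}_j$, whence $z^{n+1}_i<z^{n+1}_j+1$. So the program has a $1$-run.

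Conversely, take a $0$-run with nonpositive integer values and a ray $\gamma$ in some $C\in\mathcal C$. Number the successive halves of its instructions $k=10,11,\dots$, and let the $k$th have the label with third coordinate $k$. For each $k$, add to the sets of that label the points \eqref{eq:picture}, translated by $k$ and mapped into $C$ by $\gamma$. In the first half of $\iota_n$, use the input $4^{z^{n+1}_i+\beta-1}$ for register $i$. In the second half, use the output of the first. All inputs lie in $(0,1)$. Put $\gamma(k+1)$ into $V_{\sigma\sigma'}$, where $\sigma$ and $\sigma'$ are the labels of $k$ and $k+1$. Distinct points of any one of these sets are at least $9$ apart.

For an assertion $[S,P,T]$, let $M$ and $M'$ consist of the reflections, along $\gamma$, of the points of $P$ in the adjacent points of $S$ and of $T$. With $f(c)=d(\gamma(0),c)$, put
\[
R=f^{-1}\Big(\bigcup_{\gamma(x)\in P}[x,x+5]\Big),
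\qquad
L=C\setminus f^{-1}\Big(\bigcup_{\gamma(x)\in P}(x,x+5)\Big).
\]
These are closed sets that cover $C$, with $S\subseteq L$ and $T\subseteq R$. Since $f$ is $1$-Lipschitz and $f(\gamma(x))=x$, distances from points of $\gamma$ to all our sets can be computed on the line.

In every assertion $\langle P,S,Q\rangle$, each point of $S$ now has its nearest points of $P$ and of $Q$ along $\gamma$ on opposite sides, at the same positive distance, which is less than $2$. A small move towards either makes that set strictly nearer, so the assertion holds. Make each letter true at all worlds positioned in its set, except that $p^\sigma_1$ is true only at those whose margin is too small to reach any $B^{\sigma'}_i$. The remaining clauses of (G1)--(G6) hold by construction, so $\phi$ is satisfied. Lemma \ref{lem:program} completes the reduction.
\end{proof}

\subsection{A Matching Upper Bound}

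Valuations are arbitrary subsets of a continuum, so on its face satisfiability involves quantification over sets of reals. For the concrete frames, countably much information is enough.

\begin{lemma}\label{lem:upper}
Satisfiability of $\cL_{E,K}$-formulas is $\Sigma^1_1$ on the uncertain clock, and on $\R^n\times J$ for every nonempty open interval $J\subseteq(0,\infty)$ with rational endpoints.
\end{lemma}

\begin{proof}
Write $\phi$ in terms of $\ME$ and $\MK$. A \emph{type} is a set of subformulas of $\phi$ that respects the Boolean connectives. Given a sequence $(x_i,\Gamma_i)_{i\in\mathbb N}$ of worlds and types, say that a type $\Gamma$ \emph{fits} a world $x$ if, for all subformulas $\ME\psi$ and $\MK\psi$:
\begin{itemize}
\item $\ME\psi\in\Gamma$ iff $\psi\in\Gamma_i$ for some $x_i\in I(x)$;
\item $\MK\psi\in\Gamma$ iff $\psi\in\Gamma_i$ for some $i$;
\item the position of $x$ is in the closure of the positions of the $x_i$ with $\Gamma_i=\Gamma$.
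\end{itemize}
We claim that $\phi$ is satisfiable if and only if there is a sequence such that $\phi\in\Gamma_0$, equal worlds have equal types, each $\Gamma_i$ fits $x_i$, and some type fits every world. Given a model, list a $\phi$-world first, and then list, for each realized type, worlds whose positions are dense among the positions of that type. Conversely, given a sequence, assign a fitting type to each unlisted world and read off a valuation. Each $I(x)$ consists of all worlds positioned in an open set. So it contains a world of a given type just in case it contains a listed one. By induction, the types record exactly the true subformulas.

Only the condition that some type fits every world is not visibly arithmetical in the sequence. The set of worlds that no type fits is a finite Boolean combination of open subsets of a Euclidean space, each presented, arithmetically in the sequence, as a union of rational open boxes. Its emptiness therefore amounts to finitely many inclusions $U\subseteq U'$ between open sets so presented. By compactness, $U\subseteq U'$ holds just in case every closed rational box inside one of the boxes of $U$ is covered by finitely many boxes of $U'$. This is arithmetical.
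\end{proof}

\begin{corollary}\label{cor:complete}
The $\cL_E$-logic and the $\cL_{E,K}$-logic of the uncertain clock are $\Pi^1_1$-complete, already for formulas of modal depth four. The $\cL_{E,K}$-logics of $\R^n\times(0,1)$, for $n\ge1$, and of $\R\times(\mu_1,\mu_2)$, for rationals $0\le\mu_1<\mu_2$, are also $\Pi^1_1$-complete.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:upper} with Example \ref{exa:clock} and Theorems \ref{thm:line}, \ref{thm:narrow} and \ref{thm:geo}.
\end{proof}

\section{Further Work}\label{sec:further}

The lower bounds pass to every extension of the language that leaves the meanings of $E$ and $K$ unchanged. Adding the belief or knowability operators of \cite{BO19} therefore cannot restore an axiomatization on these frames. Observations \ref{obs:known} and \ref{obs:free} locate the source of the difficulty on the line: it arises for an agent who knows how errors are placed around the truth but does not know how large they are.

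Several cases remain open. Theorem \ref{thm:geo} uses $K$, a known upper bound on the margin, and the presence of all smaller margins at every point. We have not shown that the $\cL_E$-logic of coupled frames is hard in dimension two or more. On the line, we used second derivatives to make the errors summable, and we do not know whether Theorem \ref{thm:line} holds for all continuously differentiable instruments. Finally, it would be good to determine the least modal depth at which the logic of the uncertain clock becomes undecidable, since the introspection principles discussed in epistemology mostly have depth two.

\end{document}
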